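# THE MAXIMAL ORDER OF DETERMINISTIC DERIVATIVE-FREE METHODS FOR SOLVING SMOOTH SYSTEMS OF EQUATIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine the highest $R$-order of convergence, per evaluation, with which a deterministic method using only exact values of $F$ can find a nonsingular solution of a system $F(x)=0$ of $n\ge2$ equations in $n$ unknowns. For systems of class $C^s$, $s=2,3,\dots$, it is the root $\tau>1$ of

$$\sum_{d=0}^{s-1}\tau^{-\binom{n+d}{n}}=1 .$$

For infinitely differentiable and for analytic systems, it is the root of the same equation with $s=\infty$, which is $1.5498\ldots$ when $n=2$. A single interpolation method attains all of these orders, without knowledge of $s$ and without any general position assumption on its iterates. The matching bound allows unlimited memory and arbitrary evaluation points.

**Key words.** Secant method, multivariate interpolation, maximal order, nonlinear equations

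**AMS(MOS) subject classification.** primary 65H10; secondary 65K10, 65Y20

## 1. Introduction

Secant methods owe their efficiency to the reuse of old evaluations. Kirjner Neto and Polak [8] showed that, in one-dimensional minimization, cubic interpolation of these evaluations gives a globally convergent secant method whose rate improves with the smoothness of the cost. The same algorithm has $R$-order at least 1.618 when the second derivative is Lipschitz continuous, and at least 2 when there are four continuous derivatives. This raises the question of how much speed can be extracted from smoothness, particularly in several variables. We answer it for the problem that underlies all secant methods, the solution of $F(x)=0$ from values of $F$.

In one variable the answer is classical. Interpolation through $2,3,4,\dots$ points gives orders $1.618, 1.839, 1.928,\dots$, which tend to 2 [13], and Brent, Winograd and Wolfe [3] proved that no method exceeds order 2 on all analytic functions. In $n$ variables, the secant method [14] has $R$-order at least the positive root of $\tau^{n+1}=\tau^n+1$, provided that its iterates stay in general position [11]. Stabilized variants appear in [4,6,12], and the efficiencies of several derivative-free methods are compared in [2]. There are also bounds on the order of restricted families, such as stationary methods [15], methods based on secant information [7], and methods without memory [5]. We know of no published determination of the maximal order of unrestricted methods on analytic systems for any $n\ge2$.

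Let $N_d\triangleq\binom{n+d}{n}$. For $s\in\{2,3,\dots,\infty\}$, let $\tau(n,s)$ be the unique root in $(1,\infty)$ of

$$\sum_{0\le d<s}\tau^{-N_d}=1. \tag{1.1}$$

Then $\tau(n,2)$ is the order of the secant method, and $\tau(n,s)$ increases strictly to $\tau(n,\infty)$.

In Section 2, we present one algorithm that converges locally to a nonsingular zero with $R$-order at least $\tau(n,s)$ whenever $F$ is of class $C^s$. We also give a version that converges globally when the initial level set of $\|F\|$ is compact and the Jacobian is nonsingular on it. In Section 3, we prove our main result: for $n\ge2$, no deterministic method exceeds $\tau(n,s)$ on all $C^s$ systems, or $\tau(n,\infty)$ on all analytic systems. In Section 4, we tabulate these orders.

Throughout, one exact evaluation of the vector $F(x)$ is the unit of cost, and arithmetic is not counted. The algorithm applies to minimization on taking $F$ to be the gradient. The bound of Section 3 concerns general systems and is not asserted for the subclass of gradient maps.

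Several of our tools have earlier sources. Inverse interpolation is classical [13], and our choice of degree resembles the rule of Lepskii [10]. The rate analysis combines a telescoping determinant familiar from least squares theory [9] with an estimate of interpolation determinants of the kind used in [1]. The construction of a hard function by successive perturbations that preserve past evaluations follows [3].

## 2. The Polynomial-Secant Algorithm

Consider the problem

$$F(x)=0, \tag{2.1}$$

where $F:\mathbb R^n\to\mathbb R^n$. In this section we use the maximum norm and the matrix norm that it induces. The $R$-order of a sequence $x_k\to\hat x$ is

$$\liminf_{k\to\infty}\big(-\log\|x_k-\hat x\|\big)^{1/k}.$$

There are $N_d$ monomials of degree at most $d$. We list all monomials by nondecreasing degree, starting with index 0, and denote the degree of monomial number $m$ by

$$d(m)=\#\{d\ge0 \mid N_d\le m\}. \tag{2.2}$$

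The ordinary secant method fits an affine model of $F^{-1}$ to the last $n+1$ evaluations and evaluates it at 0. We will use polynomial models that fit all past evaluations, within tolerances that shrink with the residuals.

Let $J$ be a fixed nonsingular approximation to the Jacobian, and let $y_j\triangleq J^{-1}F(x_j)$. For $p\ge2$, we say that $z\in\mathbb R^n$ is *$p$-consistent* at iteration $k$ if there is a polynomial map $P$ of degree less than $p$, whose coefficients of degree two or more are at most $k$ in absolute value, such that

$$P(0)=z,\qquad \|P'(0)-I\|\le\tfrac12,\qquad \|P(y_j)-x_j\|\le k\|y_j\|^p,\quad 0\le j\le k. \tag{2.3}$$

These constraints are polyhedral, so Step 2 below can be carried out by linear programming.

**Polynomial-Secant Algorithm 2.1**

*Data.* $x_0\in\mathbb R^n$ and a nonsingular matrix $J$.

*Step 0.* Set $k=0$.

*Step 1.* Compute $y_k=J^{-1}F(x_k)$ and stop if $y_k=0$. Set

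$$Q_k=\{z \mid \|z-(x_k-y_k)\|\le\tfrac14\|y_k\|\}.$$

*Step 2.* Find the largest $p_k\in\{2,\dots,k\}$ such that some point of $Q_k$ is $p$-consistent for all $p=2,\dots,p_k$, and let $x_{k+1}$ be such a point. If there is no such $p_k$, set $x_{k+1}=x_k-y_k$.

*Step 3.* Increase $k$ by one and return to Step 1. □

**Lemma 2.2.** Suppose that $F(\hat x)=0$ and that $\|J^{-1}F'(x)-I\|\le1/8$ on a ball $U$ centered at $\hat x$. If $x_k\in U$, then $\hat x\in Q_k$, $\|x_{k+1}-\hat x\|\le\frac12\|x_k-\hat x\|$, and $\|y_{k+1}\|\le\frac12\|y_k\|$.

*Proof.* We have $\|y_k-(x_k-\hat x)\|\le\frac18\|x_k-\hat x\|\le\frac17\|y_k\|$. Hence $\hat x\in Q_k$ and $\|x_{k+1}-\hat x\|\le(\frac18+\frac14\cdot\frac98)\|x_k-\hat x\|$. In particular $x_{k+1}\in U$, so that

$$\|y_{k+1}\|\le\|y_k+x_{k+1}-x_k\|+\tfrac18\|x_{k+1}-x_k\|\le(\tfrac14+\tfrac18\cdot\tfrac54)\|y_k\|. \qquad\square$$

**Theorem 2.3.** Suppose that $F$ is of class $C^s$, $2\le s\le\infty$, near a zero $\hat x$, and that $\|J^{-1}F'(\hat x)-I\|<1/8$. If $x_0$ is sufficiently close to $\hat x$, then Algorithm 2.1 stops at $\hat x$ or converges to it. Every infinite sequence constructed by the algorithm that converges to $\hat x$ has $R$-order at least $\tau(n,s)$.

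*Proof.* The first assertion follows from Lemma 2.2. For the second, it suffices to treat finite $s$. Let $\varepsilon_j\triangleq\|y_j\|$, which is eventually comparable to $\|x_j-\hat x\|$. By Lemma 2.2, there is a $j_0$ such that $\varepsilon_j\le1$ and $\varepsilon_{j+1}\le\varepsilon_j/2$ for $j\ge j_0$. Below, $C$ denotes various constants independent of $k$.

Let $T_p$ be the Taylor polynomial at 0, of degree $p-1$, of the local inverse of $J^{-1}F$. For $2\le p\le s$ we have $T_p(0)=\hat x$, $\|T_p'(0)-I\|\le1/7$, and $\|T_p(y_j)-x_j\|\le C\varepsilon_j^p$ for all $j$. Hence, for large $k$, the point $\hat x\in Q_k$ is $p$-consistent for $p=2,\dots,s$. Therefore $x_{k+1}$ is $s$-consistent.

Let $P$ be the corresponding polynomial, and let $D\triangleq P-T_s$. The coefficients of $D$ are $O(k)$, and $\|D(y_j)\|\le2k\varepsilon_j^s$ for $j\le k$. Since $P(0)=x_{k+1}$, we also have, for large $k$,

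$$\|D(y_{k+1})\|\ge\|P(y_{k+1})-P(0)\|-\|x_{k+1}-T_s(y_{k+1})\|\ge\tfrac12\varepsilon_{k+1}-Ck\varepsilon_{k+1}^2\ge\tfrac14\varepsilon_{k+1}. \tag{2.4}$$

Let $N\triangleq N_{s-1}$, let $v_j\in\mathbb R^N$ contain the values at $y_j$ of the monomials of degree less than $s$, and let

$$\Gamma_k\triangleq I+\sum_{j=j_0}^k\varepsilon_j^{-2s}v_jv_j^T,\qquad S_k\triangleq\sum_{j=j_0}^k\log(1/\varepsilon_j).$$

By (2.4), the coefficient vector $c$ of some component of $D$ satisfies $|c^Tv_{k+1}|\ge\varepsilon_{k+1}/4$ and $c^T\Gamma_kc\le Ck^3$. The Cauchy–Schwarz inequality gives

$$\frac{\det\Gamma_{k+1}}{\det\Gamma_k}=1+\varepsilon_{k+1}^{-2s}v_{k+1}^T\Gamma_k^{-1}v_{k+1}\ge\frac{\varepsilon_{k+1}^{2-2s}}{Ck^3},$$

and consequently

$$\tfrac12\log\det\Gamma_k\ge(s-1)S_k-Ck\log k. \tag{2.5}$$

By the Cauchy–Binet formula, $\det\Gamma_k$ is the sum of the squares of the $O(k^N)$ minors, including the empty one, of the matrix with rows $\varepsilon_j^{-s}v_j^T$. Consider a minor with row indices $i_0>\dots>i_{l-1}$. By the rearrangement inequality, each of its $l!$ terms has absolute value at most

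$$\prod_{m=0}^{l-1}\varepsilon_{i_m}^{\,d(m)-s}\le\prod_{m=0}^{N-1}\varepsilon_{k-m}^{\,d(m)-s}.$$

For $m<N$, the number $s-d(m)$ counts the $d<s$ with $m<N_d$. Therefore

$$\tfrac12\log\det\Gamma_k\le\sum_{d<s}(S_k-S_{k-N_d})+C\log k. \tag{2.6}$$

Comparing (2.5) with (2.6), we obtain

$$S_k\ge\sum_{d<s}S_{k-N_d}-Ck\log k=(1-o(1))\sum_{d<s}S_{k-N_d}, \tag{2.7}$$

because $S_k$ grows at least quadratically.

If $1<\tau<\tau(n,s)$, then $\sum_{d<s}\tau^{-N_d}>1$, and induction in (2.7) gives $S_k\ge\tau^k/C$ for large $k$. The result follows because $\log(1/\varepsilon_k)\ge S_k/(k+1)$. □

As in [8,12], a safeguard removes the need for good starting data.

**Stabilized Algorithm 2.4**

*Data.* $u_0\in\mathbb R^n$.

*Step 0.* Set $i=0$.

*Step 1.* Compute the forward difference Jacobian $J_i$ at $u_i$, with increment $2^{-i}$. If it is singular, set $u_{i+1}=u_i$ and go to Step 4.

*Step 2.* Run Algorithm 2.1 with $x_0=u_i$ and $J=J_i$, and stop if it stops. Whenever $k$ is a power of 2, compute the forward difference Jacobian $\tilde J$ at $x_k$, with increment $2^{-i-k}$. Abandon the run as soon as $\|J^{-1}\tilde J-I\|>1/10$ or $\|y_{k+1}\|>\frac12\|y_k\|$.

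*Step 3.* Let $u_{i+1}$ minimize $\|F\|$ among $u_i$ and the points $u_i-2^{-j}J_i^{-1}F(u_i)$, $0\le j\le i$.

*Step 4.* Increase $i$ by one and return to Step 1. □

**Assumption 2.5.** The map $F$ is of class $C^s$ on $\mathbb R^n$, with $s\ge2$. The set $\{x\mid\|F(x)\|\le\|F(u_0)\|\}$ is compact, and $F'$ is nonsingular on it. □

**Theorem 2.6.** Under Assumption 2.5, Algorithm 2.4 either stops at a zero, or enters an infinite run that converges to a zero with $R$-order at least $\tau(n,s)$ per evaluation.

*Proof.* Suppose that $i\to\infty$. By compactness, $J_i-F'(u_i)\to0$. By Taylor's formula, there is a fixed $j$ such that the step size $2^{-j}$ multiplies $\|F\|$ by at most $1-2^{-j-1}$ for all large $i$. Hence $F(u_i)\to0$. Along a subsequence, $u_i$ tends to a zero $\hat x$ and $J_i\to F'(\hat x)$.

For large $i$ in this subsequence, $\|J_i^{-1}F'(x)-I\|\le1/20$ on a fixed ball about $\hat x$ that contains $u_i$. By Lemma 2.2, the run stays in this ball and halves $\|y_k\|$ at each iteration. For large $i$, it also passes every Jacobian test. Hence it is never abandoned, which is a contradiction.

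In an infinite run, the steps decrease geometrically, so $x_k$ converges to a zero $\hat x$. The tests imply that $\|J^{-1}F'(\hat x)-I\|\le1/10$, so Theorem 2.3 applies. Since $x_k$ is obtained after $k+O(\log k)$ evaluations, the order per evaluation equals the order per iteration. □

## 3. The Maximal Order

In this section $n\ge2$, the norm on $\mathbb R^n$ is Euclidean, $B(z,r)$ is a closed ball, and $\Omega\triangleq B(0,1/2)$. A *method* is any rule that, for each $k\ge0$, determines from $F(x_1),\dots,F(x_k)$ an estimate $\tilde x_k$ and the next evaluation point $x_{k+1}\in\Omega$. Starting data are part of the rule. We may assume that the $x_k$ are distinct.

Let $H$ be the space of real power series $g=\sum g_\alpha x^\alpha$ with $\|g\|_H\triangleq\sum|g_\alpha|<\infty$. For finite $s$, we scale the norm of $C^s(\Omega)$ so that $\|g\|_{C^s}\le\|g\|_H$.

**Theorem 3.1.** Let $n\ge2$, $2\le s\le\infty$, and $\tau>\tau(n,s)$. For every method, there exist a map $F:\Omega\to\mathbb R^n$ with a nonsingular interior zero $\hat x$, and a constant $K$, such that

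$$\|\tilde x_k-\hat x\|\ge\exp(-K\tau^k)\quad\text{for all }k. \tag{3.1}$$

The map can be taken arbitrarily close to the identity, in $C^s(\Omega)^n$ if $s<\infty$, and in $H^n$ if $s=\infty$. In the latter case it is analytic.

For points in general position, a count of monomials suggests that the errors obey $e_k\approx\prod_{d<s}e_{k-N_d}$, which leads to (1.1). However, a method may cluster or align its points, and such counts can then fail. For example, there is a nonzero quadratic in two variables that vanishes together with its gradient at any two given points, although this imposes six conditions on six coefficients. We must show that no such degeneracy can raise the order. To do so, we will track determinants that measure the remaining uncertainty in the Taylor coefficients of $F$ near its zero.

Let $q\triangleq1/\tau$. By (1.1) and (2.2),

$$\kappa\triangleq\sum_{m\ge1}\big(\min\{d(m),s\}-1\big)q^m=\frac1{1-q}\sum_{1\le d<s}q^{N_d}<1. \tag{3.2}$$

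If $s<\infty$, let $M\triangleq N_{s-1}$. If $s=\infty$, choose $M\ge2$ with $\kappa+Mq^{M-1}<1$.

Until the final proof of Theorem 3.1, the constants implied by $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ depend only on $n$, $s$ and $M$. All derivative orders and polynomial degrees in these estimates are bounded in terms of $n$, $s$ and $M$. The parameter $\delta>0$ is taken sufficiently small relative to these constants.

**The admissible perturbations.** We will construct nested balls $B_k=B(z_k,r_k)\subset\Omega$. If $s=\infty$, let $Z_k\triangleq\{0\}$. Otherwise, let $Z_k$ be the subspace of $C^s(\Omega)$ whose elements vanish on $B_k$ and at $x_1,\dots,x_k$. Define

$$I_0\triangleq H,\qquad Y_k\triangleq I_k+Z_k,\qquad I_{k+1}\triangleq\{g\in Y_k\mid g(x_{k+1})=0\}.$$

The norm of $g\in Y_k$ is the infimum of $\|g_1\|_{I_k}+\|g_2\|_{Z_k}$ over all decompositions $g=g_1+g_2$, and $I_{k+1}$ inherits this norm. When $s=\infty$, the space $I_k=Y_k$ simply consists of the elements of $H$ that vanish at $x_1,\dots,x_k$. The following properties hold by induction.

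**(a)** Multiplication by a polynomial with coefficients $O(1)$ maps each of $I_k$ and $Y_k$ into itself, with norm $O(1)$. Indeed, any bound valid on both $H$ and $C^s(\Omega)$ is inherited unchanged.

**(b)** The norms dominate the $C^2(\Omega)$ norm up to a constant. For finite $s$, they dominate the $C^s(\Omega)$ norm.

**(c)** An element of $Y_k$ of norm less than 1 agrees on $B_k$ with an element of $I_k$, and hence with an element of $H$, of norm less than 1. Thus its restriction to $B_k$ has derivatives $O(1)$.

**(d)** Elements of $I_k$ and $Y_k$ vanish at $x_1,\dots,x_k$. An element of $I_j$ that vanishes at $x_{j+1},\dots,x_k$ belongs to $I_k$ and $Y_k$, with no larger norm.

For bounded linear functionals on a normed space $Y$, let

$$\Delta_Y(\lambda_1,\dots,\lambda_m)\triangleq\sup\{|\det(\lambda_i(g_j))| \mid g_j\in Y,\ \|g_j\|\le1\}.$$

For $1\le m\le M$, let $W_m^k(z)$ be the maximum of $\Delta_{I_k}$ over all lists of $m$ distinct partial derivatives at $z$ of least total order. Such a list contains all derivatives of order less than $d(m)$, and its other members have order $d(m)$. By (c), replacing $I_k$ by $Y_k$ does not change $W_m^k$ on $B_k$.

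The functions $g(x)(x-z)^\alpha$ give a triangular matrix. Hence (a) implies that

$$W_m^k(z)\gtrsim W_1^k(z)^m. \tag{3.3}$$

**The construction.** After $k$ evaluations we have a map $F_k$, which reproduces all the answers given, and a zero $\zeta_k$ of $F_k$. We put

$$\sigma_k\triangleq W_1^k(\zeta_k)\le1,\qquad r_k\triangleq\delta^{k+1}\sigma_k,$$

and maintain the property

$$\tfrac12W_m^k(\zeta_k)\le W_m^k(z)\le2W_m^k(\zeta_k),\qquad z\in B(\zeta_k,7r_k),\quad 1\le m\le M. \tag{3.4}$$

We begin with $F_0(x)=x$ and $\zeta_0=0$. Then (3.4) holds because $W_m^0\gtrsim1$ and $W_m^0$ has Lipschitz constant $O(1)$.

The method now determines $\tilde x_k$ and $x_{k+1}$. Among $\zeta_k$ and two opposite points at distance $5r_k$ from it, choose $z_k$ so that

$$\tilde x_k,\ x_{k+1}\notin B(z_k,2r_k). \tag{3.5}$$

This defines $B_k$, $Y_k$ and $I_{k+1}$.

**Lemma 3.2.** There is a $\zeta_{k+1}\in B(z_k,r_k/2)$ such that

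$$W_m^{k+1}(\zeta_{k+1})\gtrsim\sup_{B_k}W_m^{k+1},\qquad 1\le m\le M. \tag{3.6}$$

For this choice, $0<r_{k+1}\le2\delta r_k$, $B(\zeta_{k+1},7r_{k+1})\subset B_k$, and (3.4) holds for $k+1$. Moreover, every $g$ in the unit ball of $I_{k+1}$ satisfies

$$\|D^jg\|\lesssim\sigma_{k+1}r_k^{-j}\quad\text{on }B_k. \tag{3.7}$$

*Proof.* Write $r=r_k$ and $U_m\triangleq\sup_{B_k}W_m^{k+1}$. Multiplying an element of $I_k$ by an affine function that vanishes at $x_{k+1}$, we see from (3.4) and (3.5) that $W_1^{k+1}\gtrsim\sigma_kr\ge r^2$ on $B_k$. Hence $U_m\gtrsim r^{2M}$ by (3.3).

Each determinant in the definition of $W_m^{k+1}$ has derivatives $O(1)$ on $B_k$. It therefore differs from its Taylor polynomial of degree $2M$ at $z_k$ by $O(r^{2M+1})=O(\delta U_m)$, and the gradients differ by $O(r^{2M})$. By scaling and the equivalence of norms on polynomials of bounded degree, its gradient is $O(U_m/r)$. Thus $W_m^{k+1}$ has Lipschitz constant $O(U_m/r)$ on $B_k$.

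For each $m$, choose a determinant whose maximum modulus on $B_k$ is at least $U_m/2$, and let $P_m$ be its Taylor polynomial. A product of nonzero polynomials cannot vanish on a ball. Hence scaling and compactness give

$$\max_{B(z_k,r/2)}\prod_m|P_m|\gtrsim\prod_m\max_{B_k}|P_m|.$$

At a maximizing point $\zeta_{k+1}$, every factor satisfies $|P_m|\gtrsim U_m$. For small $\delta$, this proves (3.6).

By (c) and (3.4), $\sigma_{k+1}\le2\sigma_k$. This gives the assertions about radii and balls, and the Lipschitz bound then gives (3.4) for $k+1$. Finally, (3.7) for $j\le1$ is the case $m=1$ of the estimates above. For $j\ge2$ it follows from (c) and $\sigma_{k+1}\gtrsim r^2$. □

Choose $g_k$ in the unit ball of $I_k$ with $g_k(\zeta_{k+1})\ge\sigma_k/4$, set

$$F_{k+1}\triangleq F_k-\frac{g_k}{g_k(\zeta_{k+1})}F_k(\zeta_{k+1}), \tag{3.8}$$

and give the method the answer $F_{k+1}(x_{k+1})$. Earlier answers are preserved, and $F_{k+1}(\zeta_{k+1})=0$.

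If $F_k$ has Lipschitz constant at most 2, the increment in (3.8) has norm $O(r_k/\sigma_k)=O(\delta^{k+1})$. By induction, the Lipschitz bound persists, and $F_k$ converges in $C^s(\Omega)^n$, or in $H^n$, to a map $F$ within $O(\delta)$ of the identity. This map reproduces every answer. It vanishes at $\hat x=\lim\zeta_k$, which lies in every $B_k$. By (3.5),

$$\|\tilde x_k-\hat x\|\ge r_k. \tag{3.9}$$

It remains to bound $r_k$ from below.

**The effect of one evaluation.** Fix $k\ge n$ and write

$$x=x_{k+1},\quad Y=Y_k,\quad B=B_k,\quad r=r_k,\quad\sigma=\sigma_k,\quad\theta=r/\sigma=\delta^{k+1}.$$

For $z\in B$, let $Y(d,z)$ be the subspace of $Y$ on which all derivatives of order less than $d$ vanish at $z$. Let $V_d(z)$ be the norm of evaluation at $x$ on $Y(d,z)$. Let $a_d(z)$ be the largest norm on $Y(d,z)$ of a partial derivative of order $d$ at $z$. The number $V_0$ does not depend on $z$, and it is positive by (d).

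**Lemma 3.3.** Let $z\in B$, $1\le m<M$, and $d=d(m)$. Then $\sigma\lesssim a_d(z)\asymp a_d(z_k)\lesssim1$, and

$$W_m^{k+1}(z)\gtrsim W_{m+1}^k(z)\,\frac{V_d(z)}{V_0\,a_d(z)}. \tag{3.10}$$

If $s<\infty$, then also $W_M^{k+1}(z)\asymp W_M^k(z)V_s(z)/V_0$.

*Proof.* Let $\lambda\ne0$ be a functional on a normed space $X$, and choose $u$ with $\|u\|\le1$ and $\lambda(u)\ge\|\lambda\|/2$. Every element of the unit ball has the form $cu+v$, with $|c|\le2$, $v\in\ker\lambda$ and $\|v\|\le3$. Expanding determinants multilinearly gives the elimination rule

$$\Delta_X(\lambda,\lambda_1,\dots,\lambda_l)\asymp\|\lambda\|\,\Delta_{\ker\lambda}(\lambda_1,\dots,\lambda_l), \tag{3.11}$$

which is trivial when $\lambda=0$.

Now let $\lambda$ be evaluation at $x$, and let $X=Y(d,z)$ and $X'=X\cap\ker\lambda$. Let $\mathcal D$ list the derivatives at $z$ of order less than $d$, and let $T$ be any list of derivatives at $z$ of order $d$. Repeated use of (3.11) yields

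$$\Delta_Y(\mathcal D,T)\asymp\Delta_Y(\mathcal D)\,\Delta_X(T), \tag{3.12}$$

$$V_0\,\Delta_{I_{k+1}}(\mathcal D,T)\asymp\Delta_Y(\lambda,\mathcal D,T)\asymp\Delta_Y(\mathcal D)\,V_d(z)\,\Delta_{X'}(T). \tag{3.13}$$

The same decomposition reduces a determinant on $X$ to determinants in which all but one of the functions lie in $X'$. Expanding along the remaining column, we get

$$\max_{|T|=j+1}\Delta_X(T)\lesssim a_d(z)\max_{|T|=j}\Delta_{X'}(T).$$

With $j=m-N_{d-1}$, these three estimates give (3.10). The last assertion of the lemma is (3.13) with $d=s$ and $T$ empty.

By (3.12), $a_d(z)\asymp W^k_{N_{d-1}+1}(z)/W^k_{N_{d-1}}(z)$, so (3.4) gives $a_d(z)\asymp a_d(z_k)$. The bound $a_d(z)\lesssim1$ follows from (c). The bound $a_d(z)\gtrsim\sigma$ follows on multiplying by a monomial of degree $d$ centered at $z$. □

The next lemma is the central step. It holds wherever the method places $x$. Write $a_d=a_d(z_k)$, and let

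$$\mu_1\triangleq1,\qquad\mu_2\triangleq\min\{r,\ r_{k-n}^2\},\qquad\mu_d\triangleq\min\{r^{d-1},\ r_{k-n+1}r_{k-1}^{d-1}\}\quad(d\ge3).$$

**Lemma 3.4.** For $1\le d\le d(M-1)$,

$$\sup_{z\in B}V_d(z)/V_0\gtrsim\theta^da_d\mu_d. \tag{3.14}$$

If $s<\infty$, then also $V_s(z)/V_0\gtrsim\theta r^{s-1}$ on $B$.

*Proof.* Choose $f_1,f_2$ in the unit ball of $Y$ with $f_1(x)\ge V_0/2$ and $f_2(z_k)\ge\sigma/4$. A suitable multiple $f$ of one of $f_1\pm f_2/4$ satisfies

$$\|f\|\lesssim1,\qquad|f(x)|\gtrsim V_0,\qquad f(z_k)=\sigma.$$

By (c) and Lemma 3.2,

$$\|D^jf\|\lesssim\sigma r_{k-1}^{-j},\qquad f=\sigma(1+O(\delta))\qquad\text{on }B. \tag{3.15}$$

For the last assertion, take a smooth cutoff $\chi$ that equals 1 on $B$, vanishes outside $B(z_k,2r)$, and satisfies $\|D^j\chi\|\lesssim r^{-j}$. By (b), $|f|\lesssim\sigma$ on its support. Hence $(r^s/\sigma)f(1-\chi)$ lies in $Z_k$ and has norm $O(1)$. By (3.5), its value at $x$ is $\theta r^{s-1}f(x)$, as required.

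We now prove (3.14), using two ways of producing elements of $Y(d,z)$. Let $R\triangleq\|x-z_k\|\ge2r$. First, multiplication by an affine function that vanishes at $z$ gives

$$V_{j+1}(z)\gtrsim RV_j(z),\qquad z\in B. \tag{3.16}$$

Second, suppose that $g\in Y$ has norm $O(1)$, and that the derivatives of $\varphi\triangleq g/f$ of order less than $d$ are $O(1)$ on $B$. Let $P_z$ be the Taylor polynomial of $\varphi$ at $z$ of degree $d-1$, and let $\Psi(z)\triangleq P_z(x)$. Then $g-fP_z$ lies in $Y(d,z)$ and has norm $O(1)$. Therefore

$$V_d(z)/V_0\gtrsim|g(x)/f(x)-\Psi(z)|. \tag{3.17}$$

In particular, the left side of (3.14) is at least a constant times the oscillation of $\Psi$ on $B$.

In Cases 1–3 we take $g$ in the unit ball of $Y(d,z_k)$, and a unit vector $e$, such that $|\partial_e^dg(z_k)|\gtrsim a_d$. Since $r\lesssim\delta a_d$, we have $\|D^jg\|\lesssim a_dr^{d-j}$ on $B$ for $j\le d$. By (3.15), $\|D^j\varphi\|\lesssim a_dr^{d-j}/\sigma\lesssim1$ for $j<d$, so (3.17) applies.

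*Case 1: $d=1$.* Here $\Psi=\varphi$, $\varphi(z_k)=0$, and $|\varphi(z_k+re)|\gtrsim a_1r/\sigma=\theta a_1$.

In the remaining cases we may assume that $R<\delta a_d$, since otherwise (3.16) gives $V_d/V_0\gtrsim R^d\ge\delta a_dr^{d-1}$. We fix an affine function $\ell$, with gradient of unit length, that vanishes at the $n$ points

$$z_k,\ x_{k-n+2},\dots,x_k.$$

*Case 2: $d\ge3$.* Since $z_k\in B_{k-n+1}$, multiplying a suitable element of $I_{k-n+1}$ by $\ell$ shows that $a_1\gtrsim\sigma_{k-n+1}\ge r_{k-n+1}$. If $R\ge\delta r_{k-1}$, then Case 1 and (3.16) give

$$\sup_BV_d/V_0\gtrsim\theta r_{k-n+1}(\delta r_{k-1})^{d-1},$$

which implies (3.14).

Otherwise $2r\le R<\delta\varrho$, where $\varrho\triangleq\min\{a_d,r_{k-1}\}$. On $B$ we have $\|D^jg\|\lesssim a_d\varrho^{d-j}$, also for $j>d$. Hence $\|D^j\varphi\|\lesssim(a_d/\sigma)\varrho^{d-j}$ by (3.15). Differentiating the Taylor sum gives

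$$\partial_e\Psi(z)=\frac1{(d-1)!}D^d\varphi(z)[e,x-z,\dots,x-z].$$

After $d-1$ further differentiations, we find that on $B$

$$\partial_e^d\Psi(z)=(-1)^{d-1}\partial_e^d\varphi(z)+O\Big(\frac{a_dR}{\sigma\varrho}\Big)=(-1)^{d-1}\frac{\partial_e^dg(z_k)}\sigma+O\Big(\frac{\delta a_d}\sigma\Big).$$

A $d$-th difference in the direction $e$, with step $r/d$, now shows that the oscillation of $\Psi$ is $\gtrsim a_dr^d/\sigma=\theta a_dr^{d-1}$.

It remains to treat $d=2$. Since $V_2/V_0\gtrsim R^2$, we may assume that

$$R<\delta a_2,\qquad R<\delta r_{k-n},\qquad R^2<r. \tag{3.18}$$

Let $\gamma(z)\triangleq\nabla f(z)\cdot(z-x)/f(z)$ and $\gamma_0\triangleq\gamma(z_k)$. The numerator of $\gamma$ has gradient $O(\sigma/r_{k-1}+R)$ on $B$, so it varies there by $O(\delta\sigma)$. Hence

$$\gamma(z)=\gamma_0+O(\delta)(1+|\gamma_0|),\qquad z\in B. \tag{3.19}$$

For any choice of $g$, the quotient rule gives

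$$f(z)\Psi(z)=(1+\gamma(z))g(z)+\nabla g(z)\cdot(x-z). \tag{3.20}$$

*Case 3: $d=2$ and $|\gamma_0-1|\ge1/4$.* Let $b\triangleq\partial_e^2g(z_k)$ and $z_\pm\triangleq z_k\pm re$. Then

$$g(z_\pm)=\tfrac12br^2+O(r^3),\qquad\nabla g(z_\pm)=\pm r\nabla^2g(z_k)e+O(r^2).$$

Adding (3.20) at the two points, and using (3.18) and (3.19), we get

$$f(z_+)\Psi(z_+)+f(z_-)\Psi(z_-)=(\gamma_0-1)br^2+O(\delta)(1+|\gamma_0|)a_2r^2.$$

Since $1+|\gamma_0|\le9|\gamma_0-1|$, one of $|\Psi(z_\pm)|$ is $\gtrsim a_2r^2/\sigma=\theta a_2r$. As $\Psi(z_k)=0$, this proves (3.14).

*Case 4: $d=2$ and $|\gamma_0-1|<1/4$.* The leading terms in Case 3 may now cancel, so we build a different $g$ from an older perturbation. By (b) and (3.18), $f(x)=(1-\gamma_0)\sigma+O(R^2)$ satisfies

$$|f(x)|\le\sigma/3. \tag{3.21}$$

Let $j\triangleq k-n$. Since $z_k\in B_j$, there is a $u$ in the unit ball of $I_j$ with $u(z_k)\ge\sigma_j/4\ge r_j$. By (3.5), there is an affine function $\ell_0$, with gradient of unit length, such that $\ell_0(x_{j+1})=0$ and $\ell_0(z_k)\ge r_j$. Let $h=cu\ell_0$, with $c\in(0,1]$ chosen so that

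$$h(z_k)=\beta\triangleq\min\{\sigma,r_j^2\}.$$

Both $u$ and $\ell_0$ have gradients $O(1)$, and $R<\delta r_j$. Hence $h=\beta(1+O(\delta))$ and $\|\nabla h\|\lesssim\beta/r_j$ on $B(z_k,R)\cap\Omega$.

Take $g\triangleq h\ell$. By (a) and (d), $g$ lies in $Y$ and has norm $O(1)$. Both $g/f$ and its gradient are $O(\beta/\sigma)=O(1)$ on $B$, so (3.17) applies. By (3.19) and (3.20),

$$E(z)\triangleq\frac{g(x)}{f(x)}-\Psi(z)=\ell(x)\Big[\frac{h(x)}{f(x)}-\frac{h(z)}{f(z)}\Big]-\ell(z)\,(\gamma_0+O(\delta))\,\frac{h(z)}{f(z)}.$$

On $B$ we have $h/f=(\beta/\sigma)(1+O(\delta))$, while $|h(x)/f(x)|\ge2\beta/\sigma$ by (3.21). Thus the modulus of the bracket, anywhere on $B$, is at most twice its modulus at $z_k$. Since $\ell(z_k)=0$ and $\ell(z_k+r\nabla\ell)=r$,

$$|E(z_k+r\nabla\ell)|+2|E(z_k)|\ge\frac{r\beta}{2\sigma}\ge\tfrac12\theta\mu_2.$$

In view of (3.17), the proof is complete. □

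Lemma 3.4 allows a method to profit from degeneracy, through the terms in $\mu_d$ that involve older radii. The following inequalities show that this cannot raise the order.

**Lemma 3.5.** If $s\ge3$, then $2q^n\le1$ and $q^{n-1}+2q\le2$.

*Proof.* Both inequalities are clear if $q\le2/3$, so suppose that $q>2/3$. We know that $q+q^{n+1}+q^{N_2}<1$. Since $\frac23+(\frac23)^3+(\frac23)^6>1$, we must have $n\ge3$. Also, $q^n<(1-q)/q<1/2$. If $q^2\le1/2$, then $q^{n-1}+2q\le\frac12+\sqrt2<2$. Otherwise $q^{n-1}<2q^{n+1}<2(1-q)$. □

*Proof of Theorem 3.1.* Let $t_k\triangleq-\log r_k$ and $w_m(k)\triangleq-\log W_m^k(\zeta_k)$. From now on, implied constants may depend on $\delta$ and on the construction, but not on $k$ or $K$. We have $w_1(k)\le t_k\le w_1(k)+O(k)$ for $k\ge1$. By (3.9), it suffices to show by induction that $t_k\le K\tau^k$.

Suppose that $t_j\le K\tau^j$ for all $j<k$, where $k>n+M$. At any stage $i$ with $n\le i<k$, Lemma 3.5 gives

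$$-\log\mu_d\le(d-1)K\tau^i,\qquad1\le d\le d(M-1).$$

(When $s=2$, only $d=1$ occurs.) Combining (3.4), (3.6), (3.10) and (3.14), we obtain

$$w_m(i+1)\le w_{m+1}(i)+(d(m)-1)K\tau^i+O(i),\qquad1\le m<M. \tag{3.22}$$

Summing these inequalities with $i=k-m$ gives

$$t_k\le w_M(k-M+1)+K\tau^k\sum_{m=1}^{M-1}(d(m)-1)q^m+O(k). \tag{3.23}$$

If $s=\infty$, then (3.3) bounds the first term on the right by $MK\tau^{k-M+1}+O(1)$.

If $s<\infty$, the last assertions of Lemmas 3.3 and 3.4 give

$$w_M(i+1)\le w_M(i)+(s-1)K\tau^i+O(i).$$

Hence the first term on the right of (3.23) is at most $K\tau^k\sum_{m\ge M}(s-1)q^m+O(k^2)$.

In both cases, by (3.2) and the choice of $M$,

$$t_k\le\kappa'K\tau^k+Ck^2,$$

with $\kappa'<1$ and $C$ independent of $K$. Choose $K$ so that $(1-\kappa')K\tau^k\ge Ck^2$ for all $k$, and $t_k\le K\tau^k$ for $k\le n+M$. This completes the induction. □

The hard map in Theorem 3.1 depends on the starting data. This dependence can be removed.

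**Corollary 3.6.** Let $n\ge2$ and $\tau>\tau(n,s)$. For any countable family of methods, there is one map $F$, as in Theorem 3.1, on which none of them converges with $R$-order greater than $\tau$.

*Proof.* Interleave the methods in blocks, so that each method receives infinitely many blocks and block $b$ is at least $b$ times as long as all earlier blocks together. Report the estimate of the method currently running, and apply Theorem 3.1. At the end of block $b$, that method has made at least a fraction $b/(b+1)$ of all evaluations. Along these times, (3.1) bounds the lower limit defining its $R$-order by $\tau$. □

In particular, the family may consist of one algorithm with all rational starting data. Thus no deterministic algorithm can guarantee an order above $\tau(n,s)$, even if its region of convergence may depend on $F$. Together with Theorem 2.3, this shows that the maximal order is exactly $\tau(n,s)$.

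## 4. Numerical Values

Table 1 lists roots of (1.1), rounded to three decimals. The first row reproduces the classical scalar orders [3,13], and the column $s=2$ is the order of the secant method.

Table 1 - Values of $\tau(n,s)$

| $n$ | $s=2$ | $s=3$ | $s=4$ | $C^\infty$ or analytic |
|---|---|---|---|---|
| 1 | 1.618 | 1.839 | 1.928 | 2.000 |
| 2 | 1.466 | 1.538 | 1.549 | 1.550 |
| 3 | 1.380 | 1.406 | 1.407 | 1.407 |
| 4 | 1.325 | 1.334 | 1.334 | 1.334 |

For two analytic equations, the exponents in (1.1) are the triangular numbers:

$$\tau^{-1}+\tau^{-3}+\tau^{-6}+\tau^{-10}+\dots=1 .$$

In every dimension, each additional derivative strictly raises the maximal order. The gain decreases rapidly, however, because passing from $C^s$ to $C^{s+1}$ adds only the term $\tau^{-N_s}$ to (1.1).

## 5. Conclusion

For nonsingular zeros of general systems of $n\ge2$ equations, we have determined the maximal $R$-order of deterministic methods that use exact values of the system. The result covers every integer smoothness $s\ge2$, as well as infinitely differentiable and analytic systems, and so extends the order-two theorem of [3] to every dimension. Like the cubic-secant method of [8], the optimal algorithm uses whatever smoothness is present without being told of it. Our bound does not cover randomized methods, or methods that exploit the symmetry of a Hessian.
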